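# Parameter-Independent Small-Signal Angle Stability of Droop-Controlled Microgrids with Losses and Filtering

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurement filters can destabilize a lossy droop-controlled microgrid. Al Maruf, Ostadijafari, Dubey and Roy showed that they cannot do so if the power-flow Laplacian is diagonally similar to a symmetric positive semidefinite matrix with a simple zero eigenvalue. For the same constant-voltage model, we give necessary and sufficient conditions for stability under all filter time constants, droop gains and load frequency coefficients. For equilibria without critical lines, we (1) characterize the Laplacians with this property, (2) characterize the topologies that always have it, and (3) show that deciding it is coNP-hard, even with one inverter. The first two results cover meshed networks whose Laplacians cannot be symmetrized. We also give an exact condition that allows critical lines, provided that all loads away from inverter buses are frequency independent.

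## 1. Introduction

In an islanded microgrid, inverters commonly share the demand through frequency-droop control. Each controller acts on a low-pass-filtered power measurement, and the filter makes the inverter behave like a machine with inertia. Filters and gains are set device by device, and the frequency response of the loads is seldom known accurately. Stability guarantees that do not depend on these parameters are therefore valuable.

Such guarantees are well understood for lossless networks, where the coupling is symmetric. Simpson-Porco et al. [2] studied droop control through the Kuramoto model, and Bačić et al. [3] recently obtained an exact criterion for lossless grids with general inverter dynamics. Koerts et al. [4] gave graph conditions for parameter-independent stability of symmetric networks with undamped nodes.

Losses make the coupling asymmetric. Skar [5] and Gholami and Sun [6, 7] certify stability when $2m_iL_{ii}\le d_i^2$ at every bus, where $m_i$ is the inertia, $d_i$ the damping and $L$ a Laplacian with positive weights. Kastendiek et al. [8] derive sufficient conditions from bounds on the asymmetry, assuming a common ratio $d_i/m_i$. These certificates restrict the filter constants. The closest work to ours is by Al Maruf et al. [1]. Their Theorem 4 gives stability for all filter constants under the symmetrizability condition stated in the abstract, and their Corollary 3 applies it to radial networks. They also exhibit a lossy triangle that slow filters destabilize.

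This leaves open which other lossy networks are stable for all filter constants, droop gains and load coefficients. We call this property *unconditional stability*. As in [1], we hold voltage magnitudes constant, and we call a line *critical* if one of its two directed weights in the Laplacian is not positive. Our contributions are the following.

*1) Exact Condition.* Without critical lines, unconditional stability holds exactly when the frequency-dependent loads can be grouped into passive one-port clusters such that the network between the clusters and inverters is symmetrizable (Theorem 1). The hypothesis of [1] falls within the case where each cluster is a single bus.

*2) Topologies.* We determine all graphs and device placements that are unconditionally stable at every equilibrium without critical lines (Theorem 2). This class strictly contains the radial networks.

*3) Critical Lines.* If all loads away from inverter buses are frequency independent, we give an exact condition for weights of arbitrary sign (Theorem 3).

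*4) Complexity.* Deciding unconditional stability is coNP-hard, even with one inverter and no critical lines (Theorem 4).

Stability under all diagonal parameters is a relative of $D$-stability [9]. Our clusters are defined by rank-one cuts. Such cuts, and the device of inverting a matrix with indeterminates on its diagonal, come from the study of matrices with equal principal minors [10, 11, 12].

## 2. Modeling

### 2.1 Nonlinear DAE Model

We use the model of [1], which includes Bergen–Hill loads [13]. The buses of a connected graph $\mathcal G$ are divided into three sets:

- $A\neq\emptyset$, the buses with inverters;
- $B$, the other buses with frequency-dependent loads;
- $C$, the remaining buses.

Line $\{i,k\}$ has admittance $g_{ik}-jb_{ik}$ with $g_{ik},b_{ik}\ge0$. Writing $\theta_{ik}=\theta_i-\theta_k$, the angles satisfy

$$m_i\ddot\theta_i+d_i\dot\theta_i=P_i-\sum_{k\sim i}\big[g_{ik}(V_i^2-V_iV_k\cos\theta_{ik})+b_{ik}V_iV_k\sin\theta_{ik}\big].\tag{1}$$

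On $A$ we have $m_i=D_{R_i}T_{D_i}$ and $d_i=D_{R_i}+D_{L_i}$. Here $D_{R_i}>0$ is the reciprocal droop gain, $T_{D_i}>0$ the filter time constant and $D_{L_i}\ge0$ the load coefficient. On $B$ we have $m_i=0$ and $d_i=D_{L_i}>0$. On $C$ we have $m_i=d_i=0$. We work with this differential-algebraic equation (DAE) itself, so the singular-perturbation constants of [1] are zero.

### 2.2 Small-Signal Model

Fix an equilibrium $\theta^0$. Linearizing (1) gives a Laplacian $\mathcal L$ with zero row sums and entries $\mathcal L_{ik}=-w_{ik}$ for $i\ne k$, where

$$w_{ik}=V_iV_k\,(b_{ik}\cos\theta^0_{ik}+g_{ik}\sin\theta^0_{ik}).\tag{2}$$

A line is critical unless $w_{ik}>0$ and $w_{ki}>0$.

We write $K[U,U']$ for a submatrix of $K$, and $K[U]=K[U,U]$. To *ground* a set of buses is to delete its rows and columns. To *eliminate* it is to take the Schur complement with respect to it.

Assume that $\mathcal L[C]$ is nonsingular, which is automatic without critical lines. Eliminating $C$ gives the *reduced Laplacian* $L$ on $\mathcal V=A\cup B$. With $M=\operatorname{diag}(m_i)$ and $D=\operatorname{diag}(d_i)$, the modes are the zeros of

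$$p(s)=\det(s^2M+sD+L).$$

The model is *stable* if $p$ has a simple zero at $0$ and all its other zeros have negative real part. It is *unconditionally stable* if it is stable for all $m_i>0$ $(i\in A)$ and all $d_i>0$ $(i\in\mathcal V)$. This property does not change when the rows of $L$ are multiplied by positive numbers.

## 3. Small-Signal Stability Analysis

A real matrix $K$ satisfies the *cycle condition* if

$$K_{i_1i_2}K_{i_2i_3}\cdots K_{i_\ell i_1}=K_{i_2i_1}K_{i_3i_2}\cdots K_{i_1i_\ell}$$

for all distinct indices $i_1,\dots,i_\ell$. Suppose that $K_{ik}$ and $K_{ki}$ always have the same sign or both vanish. Then, by Kolmogorov's criterion [14], the cycle condition holds exactly when $\kappa K$ is symmetric for some positive diagonal $\kappa$. In that case $\kappa^{1/2}K\kappa^{-1/2}$ is symmetric too.

Throughout, $Q=\operatorname{diag}(q_i)$. For the Laplacian of a connected graph with positive weights in both directions, we use two standard M-matrix facts [15].

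**(M1)** If $U$ is a proper subset of the buses, then $\det L[U]>0$ and $L[U]^{-1}\ge0$. The $(i,k)$ entry of the inverse is positive exactly when a path within $U$ joins $i$ to $k$. The same holds for $(L+Q)[U]$ with $q>0$, and then $U$ may contain all the buses. Grounding and eliminating preserve nonpositive off-diagonal entries, nonnegative row sums and the symmetry of the zero pattern. Eliminating alone again yields the Laplacian of a connected graph.

**(M2)** If $U$ is a proper subset and $\operatorname{Re}q_i\ge0$ on $U$, then $(L+Q)[U]$ is invertible and $|(L+Q)[U]^{-1}|\le L[U]^{-1}$ entrywise.

### 3.1 Lossy Microgrids without Critical Lines

In this subsection there are no critical lines. Call $q\in\mathbb C^{\mathcal V}$ *admissible* if $\operatorname{Im}q_i>0$ for all $i$, $\operatorname{Re}q_i<0$ on $A$, and $\operatorname{Re}q_i=0$ on $B$.

**Lemma 1:** *The model is unconditionally stable if and only if $L+Q$ is nonsingular for every admissible $q$. Otherwise, some choice of parameters gives a mode with positive real part.*

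**Proof:** Suppose that $L+Q$ is nonsingular for every admissible $q$. For $\omega>0$, the vector $q_i=-m_i\omega^2+j\omega d_i$ is admissible, so $p(\pm j\omega)\neq0$. Also $p(0)=0$ and $p'(0)=\sum_id_i\det L[\mathcal V\setminus i]>0$. The degree of $p$ is fixed and the parameter set is connected. Hence the number of zeros in the open right half-plane is constant.

Choose parameters with $4m_iL_{ii}\le d_i^2$. Each polynomial $m_is^2+d_is+L_{ii}$ then has real nonpositive zeros, so its modulus exceeds $L_{ii}$ when $\operatorname{Re}s\ge0$ and $s\ne0$. Diagonal dominance shows that the constant is zero, as in [6].

Conversely, let $\det(L+Q)=0$ with $q$ admissible, and let $I_A$ be the diagonal indicator matrix of $A$. The polynomial $\zeta\mapsto\det(L+Q+\zeta I_A)$ vanishes at $0$. Its leading coefficient $\det(L+Q)[B]$ is nonzero by (M2). Put $s=\epsilon+j$, and replace $q_i=jd_i$ by $sd_i$ on $B$. For small $\epsilon>0$, the polynomial has a small zero $\zeta$, and the equations $q_a+\zeta=m_as^2+d_as$ for $a\in A$ have solutions $m_a,d_a>0$. For these parameters $p(s)=0$. $\square$

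The next lemma lets us detect instability on a smaller network.

**Lemma 2:** *Obtain $K$ from $L$ by grounding some buses and eliminating others, keeping an inverter bus $a$. Let $q$ lie in the closure of the admissible set on the kept buses, with $\operatorname{Re}q_a<0<\operatorname{Im}q_a$. Suppose that $K+Q$ is singular and its principal minor omitting $a$ is nonzero. Then the model is not unconditionally stable.*

**Proof:** Give all buses other than $a$ admissible values. Let them tend to the given values on the kept buses, to $0$ on the eliminated buses and to $\infty$ on the grounded buses. Divide $\det(L+Q)$ by the product of the grounded $q_i$. The result is affine in $q_a$ and tends to a positive multiple of $\det(K+Q)$, whose slope in $q_a$ is nonzero. Its zero therefore tends to the given $q_a$ and is eventually admissible. Lemma 1 completes the proof. $\square$

A nonempty set $U\subseteq B$ is a *cluster* if $L[U,U^c]$ and $L[U^c,U]$ both have rank one, where $U^c=\mathcal V\setminus U$. Examples are a single bus of $B$, and any subset of $B$ attached to the rest of the network at one bus.

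Choose vectors $x_U\ge0$ and $y_U\ge0$ that span the column space of $L[U,U^c]$ and the row space of $L[U^c,U]$, respectively. The rest of the network sees $U$ only through the scalar

$$F_U(q)=y_U^T\,(L+Q)[U]^{-1}x_U.$$

The cluster is *passive* if $\operatorname{Im}F_U(jd)\le0$ for every positive vector $d$.

Now partition $B$ into clusters, and let each inverter bus be a further part with $x=y=1$. For distinct parts $U,U'$, the rank conditions give

$$L[U,U']=-W_{UU'}\,x_Uy_{U'}^T,\qquad W_{UU'}\ge0.$$

With $W_{UU}=0$, this defines the *quotient matrix* $W$. Rescaling $x_U$ and $y_U$ affects neither passivity nor the cycle condition for $W$. Let $X$, $Y$ and $\Lambda$ be block diagonal with blocks $x_U$, $y_U$ and $(L+Q)[U]$. Then

$$L+Q=\Lambda-XWY^T,\qquad Y^T\Lambda^{-1}X=F:=\operatorname{diag}(F_U).\tag{3}$$

The next three lemmas draw consequences from unconditional stability.

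**Lemma 3:** *If the model is unconditionally stable, then every cluster is passive.*

**Proof:** Suppose that $f=F_U(jd)$ has positive imaginary part. Fix $a\in A$ and eliminate all buses outside $U\cup\{a\}$. The result is the Laplacian $K$ of a connected graph, with

$$K[U]=L[U]-\gamma x_Uy_U^T,\qquad K[U,a]=-\alpha x_U,\qquad K[a,U]=-\beta y_U^T,$$

where $\gamma\ge0$ and $\alpha,\beta>0$. Put $q=jd$ on $U$, and define

$$v=\alpha\,(K+Q)[U]^{-1}x_U,\qquad q_a=\beta y_U^Tv-K_{aa}.$$

Then $(v,1)$ is a null vector of $K+Q$. Since $y_U^Tv=\alpha f/(1-\gamma f)$, we have $\operatorname{Im}q_a>0$. By (M2), every entry of $v$ has modulus at most one, so $|q_a+K_{aa}|\le K_{aa}$. Hence $\operatorname{Re}q_a<0$, and Lemma 2 gives a contradiction. $\square$

**Lemma 4:** *Suppose that the model is unconditionally stable. Obtain a $3\times3$ matrix $K$ from $L$ by grounding and eliminating, keeping two inverter buses $1,2$ and a third bus $3$. Then the numbers $k_{il}=-K_{il}$ satisfy $k_{12}k_{23}k_{31}=k_{21}k_{32}k_{13}$.*

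**Proof:** Suppose not. By (M1), all six numbers $k_{il}$ are positive. Put

$$z=\frac1{K_{33}+q_3},\qquad P=k_{12}+k_{13}k_{32}z,\qquad P'=k_{21}+k_{23}k_{31}z.$$

For $t\neq0$, the vector $(1,\,-t,\,z(k_{31}-tk_{32}))$ is a null vector of $K+Q$ when

$$q_1=-K_{11}+k_{13}k_{31}z-tP,\qquad q_2=-K_{22}+k_{23}k_{32}z-P'/t.$$

At $q_3=0$ and $t>0$, both $q_1$ and $q_2$ are negative, because $K$ has nonnegative row sums. Differentiating at such a point gives

$$dq_1=-P\,dt+k_{13}(k_{31}-tk_{32})\,dz,\qquad dq_2=\frac{P'}{t^2}\,dt-\frac{k_{23}}t(k_{31}-tk_{32})\,dz.$$

Therefore

$$P'dq_1+t^2P\,dq_2=(k_{31}-tk_{32})(P'k_{13}-tPk_{23})\,dz.\tag{4}$$

The two factors on the right vanish at positive values of $t$. These values differ, since

$$Pk_{23}k_{31}-P'k_{13}k_{32}=k_{12}k_{23}k_{31}-k_{21}k_{32}k_{13}\ne0.$$

Choose $t$ strictly between them, so that the product of the two factors is negative.

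Now take $q_3=j\delta$ with small $\delta>0$, so that $dz=-jz^2\delta$. Move $t$ by $j\tau\delta$, where the real number $\tau$ is chosen to make $dq_1=dq_2$. By (4), both differentials are positive multiples of $j\delta$. Thus $q_1$ and $q_2$ enter the open second quadrant. The principal minor omitting bus $1$ is $-P'/(tz)\neq0$, so Lemma 2 gives a contradiction. $\square$

By Perron–Frobenius, we may scale the rows of $L$ so that its column sums also vanish. We regard $G=(L+Q)^{-1}$ as a matrix over the field $\mathbb R(q)$ of rational functions.

**Lemma 5:** *If the model is unconditionally stable and $\mathbf 1^TL=0$, then $G_{aa'}=G_{a'a}$ for all $a,a'\in A$.*

**Proof:** Let $a\ne a'$ and $S\subseteq\mathcal V\setminus\{a,a'\}$. Ground $S$, and eliminate the set $R$ of all remaining buses other than $a,a'$. Denote the off-diagonal entries of the resulting $2\times2$ matrix by $-P_S$ and $-P'_S$. The coefficients of $\prod_{i\in S}q_i$ in the $(a,a')$ and $(a',a)$ entries of $\operatorname{adj}(L+Q)$ are $P_S\det L[R]$ and $P'_S\det L[R]$. It therefore suffices to prove $P_S=P'_S$.

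For $S=\emptyset$, the $2\times2$ matrix has zero row and column sums, so it is symmetric. Assume that $P_S=P'_S$, and let $i\in R$. Ground $S$ and keep $(a,a',i)$ as the buses $(1,2,3)$ of Lemma 4. Then

$$P_S=k_{12}+\frac{k_{13}k_{32}}{K_{33}},\quad P'_S=k_{21}+\frac{k_{23}k_{31}}{K_{33}},\quad P_{S\cup i}=k_{12},\quad P'_{S\cup i}=k_{21}.$$

Lemma 4 gives $k_{12}P'_S=k_{21}P_S$. If $P_S>0$, then $k_{12}=k_{21}$. If $P_S=0$, then both vanish. Induction on $|S|$ finishes the proof. $\square$

We can now state the main result.

**Theorem 1:** *At an equilibrium without critical lines, the model is unconditionally stable if and only if $B$ can be partitioned into passive clusters whose quotient matrix satisfies the cycle condition. In that case the inclusion-maximal clusters form such a partition.*

**Proof:** *Sufficiency.* Let $q$ be admissible and $(L+Q)v=0$. Put $\xi=Y^Tv$ and $\eta=W\xi$. By (3), $v=\Lambda^{-1}X\eta$ and $\xi=F\eta$. Choose a positive diagonal $\kappa$ with $\kappa W$ symmetric. Then $\eta^*\kappa\xi=\xi^*\kappa W\xi$ is real, so

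$$\sum_U\kappa_U|\eta_U|^2\operatorname{Im}F_U=0.$$

Every term is nonpositive. For $a\in A$, the number $F_a=1/(L_{aa}+q_a)$ has strictly negative imaginary part. Hence $\eta_a=0$ and $v_a=0$ on $A$. Then $v=0$ by (M2) applied to $B$, and Lemma 1 gives unconditional stability.

*Necessity.* Passivity follows from Lemma 3, so we need only construct the partition. If $|A|=1$, then $B$ is empty or is itself a cluster, and the cycle condition is trivial. Let $|A|\ge2$. Positive row scaling preserves all the conditions in the theorem, so assume $\mathbf 1^TL=0$. By (M1), all entries of $G$ are positive for $q>0$. We write $\partial_k=\partial/\partial q_k$ and use $\partial_kG_{il}=-G_{ik}G_{kl}$.

*Step 1: classes of buses.* Differentiating the identity of Lemma 5 gives $G_{ak}G_{ka'}=G_{a'k}G_{ka}$. Thus, for every $k\in\mathcal V$, the ratio $r_k=G_{ak}/G_{ka}$ does not depend on $a\in A$.

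Let $\phi_k=(G_{ka})_{a\in A}$. Put $k$ and $l$ in the same class if $\phi_k$ and $\phi_l$ are proportional over $\mathbb R(q)$. Since $\det G[A]=\det(L+Q)[B]/\det(L+Q)\ne0$, distinct inverter buses lie in distinct classes.

Applying $\partial_l$ to $G_{ak}=r_kG_{ka}$ gives

$$(r_kG_{kl}-r_lG_{lk})\,\phi_l=(\partial_lr_k)\,\phi_k.$$

Consequently

$$r_kG_{kl}=r_lG_{lk}\quad\text{whenever $k$ and $l$ lie in different classes.}\tag{5}$$

*Step 2: each class has rank-one cuts.* Let $k,l$ lie in a class $U$, with $\phi_k=\lambda\phi_l$. Applying $\partial_i$ gives

$$(\lambda G_{li}-G_{ki})\,\phi_i=(\partial_i\lambda)\,\phi_l.$$

For $i\notin U$, this forces $G_{ki}=\lambda G_{li}$. So $G[U,U^c]$ has rank one, and by (5) so does $G[U^c,U]$. Next,

$$(L+Q)[U]\,G[U,U^c]+L[U,U^c]\,G[U^c]=0,$$

and both principal blocks in this identity are invertible over $\mathbb R(q)$. Hence $L[U,U^c]$ has rank one. The same argument applies to $L[U^c,U]$.

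*Step 3: the cycle condition.* By Step 2, the representation (3) holds for the partition into classes. Evaluate it at some $q>0$. The Woodbury identity gives

$$G=\Lambda^{-1}+\Lambda^{-1}X\,\Gamma\,Y^T\Lambda^{-1},\qquad \Gamma=W(I-FW)^{-1}.$$

For $k\in U$ and $l\in U'\ne U$, this reads $G_{kl}=\tilde x_k\Gamma_{UU'}\tilde y_l$. Here $\tilde x$ stacks the vectors $(L+Q)[U]^{-1}x_U$, and $\tilde y$ stacks the vectors $(L+Q)[U]^{-T}y_U$. These vectors are nonnegative, and they are positive because $G>0$. In particular $F_U>0$.

Choose one bus $k$ in each class $U$ and set $\kappa_U=r_k\tilde x_k/\tilde y_k>0$. By (5), $\kappa\Gamma$ is symmetric. Since $(F^{-1}-W)^{-1}=F+F\Gamma F$, the matrix $\kappa(F^{-1}-W)^{-1}$ is symmetric. Inverting shows that $\kappa W$ is symmetric.

*Step 4: separating the inverters.* The rows of $(L+Q)G=I$ indexed by $B$ give, for $k\in B$,

$$\phi_k=\sum_{a\in A}h_{ka}\phi_a,\qquad h=-(L+Q)[B]^{-1}L[B,A].$$

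Consider the components of the graph that $L$ induces on $B$. By (M1), $h_{ka}\ne0$ exactly when the component of $k$ is adjacent to $a$. The vectors $\phi_a$ are linearly independent. So the class $U$ of an inverter bus $a$ consists of $a$ and the components adjacent only to $a$.

If $U\neq\{a\}$, split $U$ into $\{a\}$ and the cluster $U\setminus\{a\}$. This adds a leaf to the graph of $W$ and preserves the cycle condition. Doing so for every $a$ gives the required partition.

Finally, every cluster $U$ satisfies $G[U,A]=-(L+Q)[U]^{-1}L[U,U^c]G[U^c,A]$, which has rank one. So $U$ lies within one class, and the clusters of our partition are the maximal ones. $\square$

Small clusters need no passivity test. Let $\Omega=\{q:\operatorname{Re}q\ge0,\ \operatorname{Im}q\ge0\}$.

**Lemma 6:** *Let $U$ be a proper subset of the buses with $|U|\le2$, and let $q_i\in\Omega$ on $U$. Then every entry of $(L+Q)[U]^{-1}$ has nonpositive imaginary part. In particular, clusters of at most two buses are passive.*

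**Proof:** The case $|U|=1$ is immediate. For $U=\{1,2\}$, put $\zeta_i=L_{ii}+q_i\in\Omega\setminus\{0\}$ and $\sigma=L_{12}L_{21}\ge0$. The entries of the inverse are nonnegative multiples of the reciprocals of $\zeta_1-\sigma/\zeta_2$, $\zeta_2-\sigma/\zeta_1$ and $\zeta_1\zeta_2-\sigma$. Each of these three numbers has nonnegative imaginary part. $\square$

**Corollary 1:** *Suppose that there are no critical lines and every cluster is a single bus. Then the model is unconditionally stable if and only if $L$ satisfies the cycle condition.*

**Discussion:** Without critical lines, the hypothesis of [1, Theorem 4] is the cycle condition for the full matrix $\mathcal L$. Theorem 1 relaxes it in two ways. Asymmetry that disappears when $C$ is eliminated is harmless, and so is asymmetry confined to passive clusters. The theorem also shows that no further relaxation is possible.

### 3.2 Topologies That Guarantee Stability

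A *block* of $\mathcal G$ is a bridge or a maximal 2-connected subgraph. For a bus $v$ of a block, the *branch* at $v$ is the component containing $v$ after the lines of that block are deleted. We call $v$ an *inverter terminal* of the block if its branch meets $A$. We call it a *load terminal* if its branch meets $B$ but not $A$. Every block has an inverter terminal.

**Theorem 2:** *Fix $\mathcal G$ and the sets $A,B,C$. The following are equivalent.*

*(a) For all line admittances, voltage magnitudes and injections, every equilibrium without critical lines is unconditionally stable.*

*(b) Every block either has at most two terminals, or has exactly one inverter terminal and two load terminals.*

**Proof:** *(b) implies (a).* Take an admissible $q$ and set $q_i=0$ on $C$. By Lemma 1, it suffices to show that $\mathcal L+Q$ is nonsingular.

If a component of some $\mathcal G-v$ lies in $C$, eliminating it simply deletes it. Delete all such components. Every non-terminal bus of a block now lies in $C$ and in no other block. Eliminate these buses too. The blocks of the resulting network are lines and triangles, and in each triangle two of the three branches contain no inverter.

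While a triangle remains, that triangle or one of its inverter-free branches contains an end block of the following form. It consists of a bus $v$ and a set $U$ of one or two non-inverter buses, which have no neighbors outside the block. Eliminating $U$ deletes these buses and their lines, and adds to $q_v$ the number

$$\sum_{k\in U}w_{vk}(1-u_k),\qquad u=(\mathcal L+Q)[U]^{-1}(w_{kv})_{k\in U},$$

where $\mathcal L$ and $w$ refer to the current network. If $q_k\in\Omega$ on $U$, then $|u_k|\le1$ by (M2) and $\operatorname{Im}u_k\le0$ by Lemma 6. So the added number lies in $\Omega$. Each such step therefore preserves the conditions $\operatorname{Im}q_i>0$ on $A$ and $q_i\in\Omega$ off $A$.

The process ends with a tree. Its Laplacian becomes symmetric after multiplication by a positive diagonal $\kappa$, so any null vector $u$ satisfies $\sum_i\kappa_i|u_i|^2\operatorname{Im}q_i=0$. Thus $u$ vanishes on $A$, and then everywhere by (M2).

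*(a) implies (b).* Suppose that a block violates (b). We can then choose $r$ of its terminals in one of two ways: $r=3$ with at least two inverter terminals, or $r=4$ with one inverter terminal and three load terminals.

By a theorem of Tutte [16], each edge of a 2-connected graph with at least four vertices can be deleted or contracted so that the graph stays 2-connected. Apply this repeatedly to an edge at an unchosen vertex. We reach a 2-connected graph on the $r$ chosen terminals, which has a Hamiltonian cycle because $r\le4$.

Undo the contractions and attach the branches. This partitions all buses into connected sets $Z_1,\dots,Z_r$, with a line from each set to the next in cyclic order. In each $Z_i$, choose a representative from $A$ or $B$ according to the type of its chosen terminal.

Give each line inside a set $Z_i$ the weight $R$ in both directions. Give one line from $Z_i$ to $Z_{i+1}$ the forward weight $1$, and set all other weights to $1/R$. Then

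$$\mathcal L=R\mathcal L_0+\mathcal L_1+O(1/R).$$

Let $E$ have the indicator vectors of the sets $Z_i$ as its columns, so that $\mathcal L_0E=0$ and $E^T\mathcal L_0=0$. Let $\Phi_R$ equal the identity on the representatives and satisfy $\mathcal L\Phi_R=0$ in all other rows. Grounding the representatives makes $\mathcal L_0$ invertible, so $\Phi_R\to E$ as $R\to\infty$.

Eliminating all buses except the representatives gives the matrix $K_R=E^T\mathcal L\Phi_R$. It tends to $K=E^T\mathcal L_1E$, the Laplacian of a directed cycle with unit weights. For this limit,

$$\det(K+Q)=\prod_{i=1}^r(1+q_i)-1.$$

This determinant vanishes at the following values:

- for $r=3$, $(-13+j)/10$ and $-3+j$ at two inverter buses, and $j$ at the third bus;
- for $r=4$, $(-136+2j)/125$ at the inverter bus, and $2j$ at each load bus.

In both cases the minor omitting the first inverter bus is nonzero. For large $R$, a small change of the value at that bus makes $K_R+Q$ singular. By Lemma 2, these weights are not unconditionally stable.

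It remains to realize the weights through (2). Number the buses $1,\dots,n$ so that $n\in A$ and every other bus has a neighbor with a larger number. Multiply row $i$ of $\mathcal L$ by $\rho^i$, which does not affect unconditional stability. For large $\rho$, we have $w_{ik}>w_{ki}$ on every line with $i>k$. Set $V_i=1$ and $\theta_i^0=i/n$, and put

$$b_{ik}=\frac{w_{ik}+w_{ki}}{2\cos\theta^0_{ik}},\qquad g_{ik}=\frac{w_{ik}-w_{ki}}{2\sin\theta^0_{ik}}.$$

These numbers are positive and satisfy (2). Choose the injections $P_i$ so that $\theta^0$ is an equilibrium. Each bus $k<n$ receives power of order at least $\rho^{k+1}$ from higher-numbered neighbors and sends $O(\rho^k)$ to lower-numbered ones. So, for large $\rho$, all non-inverter buses consume power. This contradicts (a). $\square$

**Discussion:** Every block of a radial network is a bridge, so Theorem 2 contains the stability statement of [1, Corollary 3]. Condition (b) does not limit the size of a block or the number of its cycles. For example, if $B=\emptyset$ and there are two inverters, then (b) holds on every graph.

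### 3.3 Lossy Microgrids with Critical Lines

We now allow weights of any sign and assume $B=\emptyset$. The matrix $L$ may be reducible. Its *irreducible components* are its principal submatrices on the strongly connected components of its directed graph.

**Theorem 3:** *Let $B=\emptyset$ and let $\mathcal L[C]$ be nonsingular. The model is unconditionally stable if and only if zero is a simple eigenvalue of $L$ and each irreducible component of $L$ is diagonally similar to a symmetric positive semidefinite matrix.*

*If this condition fails and there are no critical lines, then for every fixed $D$ some filter time constants give a mode with positive real part.*

**Proof:** *Sufficiency.* This is the argument of [1, Theorem 4], applied to each irreducible component. The polynomial $p$ factors over the components, and we may take each of them to be symmetric. A null vector at $s$ then gives $ms^2+ds+\ell=0$ with $m,d>0$ and $\ell\ge0$. So $s=0$ or $\operatorname{Re}s<0$. In $p'(0)=\sum_id_i\det L[\mathcal V\setminus i]$, the minors are nonnegative and not all zero. Hence the zero at the origin is simple.

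*Necessity.* Taking $D=I$ in $p'(0)\ne0$ shows that the zero eigenvalue of $L$ is simple. Consider two properties of a real square matrix $K$.

- **(R)** For each positive diagonal $X$, all zeros of $t\mapsto\det(K+tX)$ are real and nonpositive.
- **(S)** $K+Q$ is nonsingular whenever all $q_i$ lie in the open second quadrant.

The matrix $L$ has (S) because $p(j)\ne0$ for all parameters. For (R), fix $D$, put $M=\tau^2X$, replace $s$ by $s/\tau$ and let $\tau\to\infty$. By Hurwitz's theorem, $\det(s^2X+L)\ne0$ for $\operatorname{Re}s>0$, which gives (R).

Both properties pass to principal submatrices and to Schur complements with respect to a nonzero diagonal entry. This follows from Hurwitz's theorem on sending one diagonal variable to $\infty$ or $0$.

Under (R), all principal minors are nonnegative. Put $\sigma_{ik}=K_{ik}K_{ki}$. Each $2\times2$ discriminant $(K_{ii}x_k-K_{kk}x_i)^2+4\sigma_{ik}x_ix_k$ is nonnegative for all $x>0$. Hence

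$$0\le\sigma_{ik}\le K_{ii}K_{kk}.\tag{6}$$

It suffices to prove the cycle condition for $L$. Indeed, every nonzero off-diagonal entry of an irreducible component lies on a cycle with nonzero product. The cycle condition and (6) then give $\sigma_{ik}>0$ for that entry. Kolmogorov's criterion symmetrizes the component, and (R) makes it positive semidefinite.

*Reduction to three buses.* Take a shortest cycle that violates the condition, oriented so that its forward product is nonzero. It has no chord. To see this, note that a nonzero chord entry closes a shorter cycle with nonzero product, so the reverse chord entry is also nonzero. Multiplying the identities for the two shorter cycles would then give the identity for the original cycle.

Let $K$ be the principal submatrix on this cycle. Some diagonal entry of $K$ is positive. Otherwise the trace is zero, and (R) gives $\det K=0$. But (6) then makes all backward entries zero, so $\det K$ is plus or minus the forward product, a contradiction.

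If the cycle has length at least four, eliminate a bus with positive diagonal entry $K_{ii}$. This gives a shorter chordless cycle and multiplies both products by $-1/K_{ii}$. Repeating this step, we reach a $3\times3$ matrix $K$ with (R), (S) and unequal cycle products. The sum $c$ of these products satisfies

$$c^2>4\sigma_{12}\sigma_{13}\sigma_{23}.\tag{7}$$

With $\zeta_i=K_{ii}+q_i$, we have

$$\det(K+Q)=\zeta_1\zeta_2\zeta_3-\sigma_{23}\zeta_1-\sigma_{13}\zeta_2-\sigma_{12}\zeta_3+c.\tag{8}$$

*Degenerate cases.* Write $\det(K+tX)=\sum_k a_kt^k$. By (R) and the AM–GM inequality, $a_1^3\ge27a_0^2a_3$. If two of the $2\times2$ principal minors vanish, then $a_1$ depends on at most one $x_i$, whereas $a_3=x_1x_2x_3$. This forces $a_0=\det K=0$.

If some $K_{ii}$ were zero, then (6) would make two such minors vanish, and (8) would give $\det K=c\ne0$. So the diagonal is positive, and we scale the rows to make $K_{ii}=1$. Label the buses so that $\sigma_{13}\le\sigma_{23}\le\sigma_{12}\le1$. If $\sigma_{13}=1$, then all three minors vanish, while $\det K=c-2\neq0$ by (7). Hence $\sigma_{13}<1$.

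*Contradiction to (S).* Put $\Delta(\zeta)=\sigma_{12}\zeta^2-c\zeta+\sigma_{13}\sigma_{23}$. We claim that $\Delta(\zeta)<0$ for some $\zeta\in(-\infty,0)\cup(\sigma_{13},1)$.

If $\sigma_{13}=0$, take $\zeta$ small and of the same sign as $c$. Otherwise, (7) makes $\Delta$ negative at $\zeta=\operatorname{sgn}(c)\sqrt{\sigma_{13}\sigma_{23}/\sigma_{12}}$. This point satisfies $\sigma_{13}\le|\zeta|\le\sqrt{\sigma_{13}}<1$, and we increase $|\zeta|$ slightly. This proves the claim. In every case, $\zeta<1$ and $\sigma_{13}/\zeta<1$.

By (8),

$$\zeta_3\det(K+Q)=(\zeta_1\zeta_3-\sigma_{13})(\zeta_2\zeta_3-\sigma_{23})-\Delta(\zeta_3).$$

So the determinant vanishes at

$$\zeta_3=\zeta,\qquad \zeta_2=\frac{\sigma_{23}}\zeta-R+j,\qquad \zeta_1=\frac{\sigma_{13}}\zeta+\frac{\Delta(\zeta)}{\zeta^2(-R+j)}.$$

For large $R$, both $q_1$ and $q_2$ lie in the open second quadrant, and $q_3<0$. Give $q_3$ a small positive imaginary part and solve again for $q_1$. This is possible because $\zeta_2\zeta_3\ne\sigma_{23}$, and it contradicts (S).

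*Fixed $D$.* Suppose that there are no critical lines and that, for some fixed $D$, no $M$ gives a mode with positive real part. Our derivation of (R) still applies, and the reduction to three buses used only (R).

If the cycle condition fails, we obtain a $3\times3$ matrix $K$ with (R), (7) and negative off-diagonal entries. Thus $e=-c-2\sqrt{\sigma_{12}\sigma_{13}\sigma_{23}}$ is positive. Choose $u>0$ with $u_iu_k=\sqrt{\sigma_{ik}}$ for $i\ne k$, and put $X=\operatorname{diag}(K_{ii}+u_i^2)$. Comparing $K$ with $X-uu^T$ in (8) gives

$$\det(K+tX)=\det X\cdot(t+1)^2\,(t+1-u^TX^{-1}u)-e.$$

The first term is nonpositive up to its last zero and strictly increasing afterwards. So this cubic has exactly one real zero, which is simple, contradicting (R). The cycle condition therefore holds, and by (M1) so does the condition of the theorem. $\square$

### 3.4 Complexity of the Stability Test

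Lemma 6 settles passivity for clusters of at most two buses. For general clusters there is no polynomial-time test unless P = NP.

**Theorem 4:** *Deciding unconditional stability from a rational Laplacian is coNP-hard, even when $|A|=1$, $C=\emptyset$ and all off-diagonal entries are negative.*

The proof is a reduction from PARTITION and is given in the Appendix. By the last step in the proof of Theorem 2, every such Laplacian arises from (1) after a positive row scaling.

## 4. Test-System Results

We apply the theorems analytically to three small networks.

### 4.1 Lossy IEEE 9-Bus System

In the placement used in [1], $A=\{1,2,3\}$, $B=\{5,7,9\}$ and $C=\{4,6,8\}$. Buses $4,\dots,9$ form a ring, and the inverters $1,3,2$ are attached at $4,6,8$, respectively.

After $C$ is eliminated, the three loads are adjacent to three different pairs of inverters. So every cluster is a single bus. The cycle $5,7,9$ of $L$ has the same ratio of forward to backward products as the ring of $\mathcal L$. If this ratio is one, then $\mathcal L$, and hence $L$, is symmetrizable. By Corollary 1 and (2), an equilibrium without critical lines is unconditionally stable exactly when

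$$\sum_{(i,k)}\operatorname{artanh}\Big(\frac{R_{ik}}{X_{ik}}\tan\theta^0_{ik}\Big)=0.$$

Here the sum runs around the oriented ring, and $R_{ik}/X_{ik}=g_{ik}/b_{ik}$.

### 4.2 Three-Bus Lossy Mesh

The triangle of [1] has the weight products

$$0.080\cdot0.106\cdot0.600\approx5.1\times10^{-3},\qquad 0.103\cdot0.033\cdot0.559\approx1.9\times10^{-3}.$$

It therefore violates the hypothesis of [1, Theorem 4]. With the Laplacian held fixed, the outcome depends on the devices.

| Bus types | Unconditionally stable? | Reason |
|---|---|---|
| $A,A,A$ | No | Corollary 1; also observed in [1] |
| $A,A,B$ | No | Corollary 1 |
| $A,A,C$ | Yes | Theorem 2 |
| $A,B,B$ | Yes | Theorem 2 |

The second and third rows show that making a load frequency dependent can destroy unconditional stability.

### 4.3 A Cluster Not Implied by the Topology

Let $A=\{1,2\}$ and $B=\{3,4\}$. Join each inverter to each load with weight $1$ in both directions, and add a lossy tie with $w_{34}=2$ and $w_{43}=1$. The Laplacian violates the cycle condition, and the graph violates condition (b) of Theorem 2. However, $\{3,4\}$ is a passive cluster and the quotient graph is a path. By Theorem 1, this equilibrium is unconditionally stable.

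## 5. Conclusion

For the constant-voltage microgrid model without critical lines, we characterized stability under all filter constants, droop gains and load coefficients, both by the Laplacian and by the topology. We showed that the general test is coNP-hard. We also gave an exact condition with critical lines when $B=\emptyset$.

Several questions remain. We have no exact condition when critical lines and buses of type $B$ occur together. The necessity statements of Theorems 1 and 2 vary the gains and load coefficients as well as the filters, so a network that fails them may still tolerate all filters at one fixed $D$. Voltage dynamics are also outside the present analysis.

## Appendix: Proof of Theorem 4

PARTITION asks whether positive integers $n_1,\dots,n_\ell$ with sum $2N$ have a subset with sum $N$. It is NP-complete [17]. We construct a network that is unconditionally stable exactly when the answer is no. Since $|A|=1$, Theorem 1 reduces unconditional stability to passivity of the cluster $B$.

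**A scalar bound.** Let $\mathcal S$ be the closure of the semicircle $\{1/(1+jd):d>0\}$, and let $\mathbb H$ be its convex hull. Put

$$\gamma=\max_{0\le u\le1}\frac{u(1-u)^2}{4(1+u^2)}.$$

Taking $u=1/3$ shows that $\gamma\ge1/30$. Let $\alpha=a_1-jb_1$ and $\beta=a_2-jb_2$ with $a_i,b_i\ge0$, and write $S=b_1+b_2$. For $z=1/(1+jd)$,

$$\operatorname{Im}(z\alpha\beta)=\frac{d(b_1b_2-a_1a_2)-a_1b_2-a_2b_1}{1+d^2}\le\frac{S^2}8.\tag{9}$$

We claim that for $s,t\ge0$, $\alpha\in s\mathbb H$, $\beta\in t\mathbb H$ and $z\in\mathcal S$,

$$\operatorname{Im}(z\alpha\beta)\le\gamma\sqrt{st}\,S.\tag{10}$$

We may assume $\alpha\beta\ne0$. Let $\alpha$ and $\beta$ have arguments $-\varphi_1$ and $-\varphi_2$, and put $2\psi=\varphi_1+\varphi_2$. If $2\psi\le\pi/2$, the left side of (10) is nonpositive. Otherwise it is at most $|\alpha\beta|(1-\sin2\psi)/2$, because $|z-\frac12|=\frac12$. In this case we also have

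$$S\ge2\sqrt{|\alpha\beta|\sin\varphi_1\sin\varphi_2},\qquad |\alpha\beta|\le st\cos\varphi_1\cos\varphi_2,\qquad \cot\varphi_1\cot\varphi_2\le\cot^2\psi.$$

So the left side is at most $\frac14\sqrt{st}\,S\cot\psi\,(1-\sin2\psi)$. Substituting $u=\cot\psi$ proves (10).

For $s=t=1$, equality holds at the maximizing $\psi\in(\pi/4,\pi/2)$. It is attained by $\alpha=\beta=z_*:=e^{-j\psi}\cos\psi\in\mathcal S$ and $z=\frac12(1+je^{2j\psi})\in\mathcal S$. At this point (9) gives $S\ge8\gamma>1/4$.

**The network.** Put

$$c_i=\frac{n_i}N,\qquad \eta=\frac1{240N^2},\qquad \tau=\frac\eta{20},\qquad R=\tau^{-3},\qquad \delta=\frac\eta{24}.$$

Choose a rational $\lambda\in[\gamma-2\eta,\gamma-\eta]$. This takes polynomial time because $\gamma$ is a fixed algebraic number.

Let $B=\{1,\dots,\ell,1',\dots,\ell',o\}$. Define vectors $x,y$ and a matrix $H$ by

$$y_i=x_{i'}=c_i,\quad x_i=y_{i'}=\lambda,\quad x_o=y_o=\delta,\quad H_{io}=H_{oi'}=1,\quad H_{ii'}=R/c_i^2,$$

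with all other entries of $H$ zero. Obtain $H_\varepsilon$ by adding a small $\varepsilon>0$ to every off-diagonal entry. Put $h=(I-H_\varepsilon)^{-1}x>0$. For the single inverter bus $a$, define

$$L[B]=(I-H_\varepsilon)\operatorname{diag}(h),\quad L[B,a]=-x,\quad L[a,B]=-y^T\operatorname{diag}(h),\quad L_{aa}=y^Th.$$

This is a Laplacian with negative off-diagonal entries. With $z_k=1/(1+jd_k/h_k)$ and $Z=\operatorname{diag}(z_k)$, its cluster function is

$$f_\varepsilon(z)=y^TZ(I-H_\varepsilon Z)^{-1}x.$$

By continuity, $B$ is passive exactly when $\operatorname{Im}f_\varepsilon\le0$ on $\mathcal S^B$. Since $H^3=0$,

$$f_0=\lambda(\alpha+\beta)+z_o(\alpha+\delta)(\beta+\delta)+R\sum_iz_iz_{i'},$$

where $\alpha=\sum_ic_iz_i$ and $\beta=\sum_ic_iz_{i'}$. In the notation above, $b_1,b_2\le1$.

The difference $f_\varepsilon-f_0$ is a power series in $z$ with nonnegative coefficients. The dimension and the entries of $(I-H)^{-1}=I+H+H^2$ are bounded by a polynomial in $N$. We can therefore take $\varepsilon$ to be the reciprocal of a fixed polynomial in $N$, such that the series converges at $z=\mathbf 1$ and its first partial derivatives there are at most $\delta^2/|B|$. The construction then takes polynomial time.

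For factors in the unit disk, $|\operatorname{Im}\prod_k\zeta_k|\le\sum_k|\operatorname{Im}\zeta_k|$. Applying this to each term of the series gives

$$|\operatorname{Im}(f_\varepsilon-f_0)|\le\frac{\delta^2}{|B|}\sum_{k\in B}|\operatorname{Im}z_k|.\tag{11}$$

**A partition exists.** Suppose that $\sum_{i\in J}c_i=1$. Set $(z_i,z_{i'})=(z_*,0)$ for $i\in J$ and $(0,z_*)$ otherwise. Choose $z_o$ to give equality in (10). Then

$$\operatorname{Im}f_0\ge(\gamma-\lambda)S-3\delta\ge\eta/8.$$

By (11), $\operatorname{Im}f_\varepsilon>0$, so $B$ is not passive.

**No partition exists.** Every subset sum $s$ of the $c_i$ now satisfies $|s-1|\ge1/N$. Hence $\gamma\sqrt{s(2-s)}\le\gamma-4\eta$. We claim that on $\mathcal S^B$,

$$\mathcal E:=\operatorname{Im}\Big(z_o\alpha\beta+R\sum_iz_iz_{i'}\Big)\le(\gamma-3\eta)S.\tag{12}$$

Each $\operatorname{Im}(z_iz_{i'})$ is nonpositive. There are three cases.

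1. Suppose that $S\le1/10$. Then (9) gives $\mathcal E\le S/80\le(\gamma-3\eta)S$.

2. Suppose that both $|\operatorname{Im}z_i|$ and $|\operatorname{Im}z_{i'}|$ exceed $\tau$ for some $i$. Since $\operatorname{Re}z_i=|z_i|^2$, we have $R\operatorname{Im}(z_iz_{i'})<-1$. Then (9) gives $\mathcal E<0$.

3. Otherwise, let $J=\{i:|\operatorname{Im}z_{i'}|\le\tau\}$, and put $\alpha_0=\sum_{i\in J}c_iz_i$ and $\beta_0=\sum_{i\notin J}c_iz_{i'}$. Passing from $(\alpha,\beta)$ to $(\alpha_0,\beta_0)$ increases none of $a_1,a_2,b_1,b_2$, and lowers $b_1b_2$ by at most $4\tau$. By (9) and (10),
$$\mathcal E\le\operatorname{Im}(z_o\alpha_0\beta_0)+2\tau\le(\gamma-4\eta)S+\eta/10\le(\gamma-3\eta)S.$$

This proves (12). Since $\operatorname{Im}\big(z_o(\alpha+\beta)\big)\le0$ and $\eta c_i\ge\delta^2$, it follows that

$$\operatorname{Im}f_0\le-\eta S-\delta^2|\operatorname{Im}z_o|\le-\delta^2\sum_{k\in B}|\operatorname{Im}z_k|.$$

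By (11), $\operatorname{Im}f_\varepsilon\le0$, so $B$ is passive. $\square$
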